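# A Short Proof of Two-Step Superlinear Convergence for a Feasible SQP Method in Nondegenerate Constrained Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.**

In 1985, Panier and Tits proposed a sequential quadratic programming (SQP) method for constrained minimax problems that keeps every iterate feasible. We give a short, self-contained proof of their main theorem, that convergence is two-step superlinear. We assume twice continuously differentiable data and an accumulation point that satisfies the second order sufficiency conditions with unique, strictly complementary multipliers. The Hessian estimates are assumed bounded and asymptotically exact on the tangent subspace. The proof shows that the full step removes all but a vanishing fraction of the optimality gap, which settles the line search without a second order expansion along the step. Uniqueness of the multipliers is tacit in the original report, and an example shows that the theorem is false without it.

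## 1. Introduction.

A designer who must balance several performance measures under hard specifications is often led to the problem

$$(P)\qquad \min f(x)\quad\text{s.t.}\quad x\in X,$$

where $f=\max\{f_1,\dots,f_l\}$, $X=\{x\in\mathbb R^n: g_j(x)\le 0,\ j=1,\dots,m\}$, and the $f_i$ and $g_j$ are smooth. In this setting, each iterate should be a usable design and should be no worse than its predecessor. These requirements can force a line search to reject the full SQP step arbitrarily close to a solution, a form of the Maratos effect [1].

Panier and Tits [2] met both requirements by adapting their single objective method [3]. They tighten the linearized constraints and search along an arc of the kind introduced by Mayne and Polak [4]. Their main result, theorem 7 of [2], is two-step superlinear convergence. Related methods were later studied in [5, 6, 7].

The analysis in [2] passes through global convergence, convergence of the whole sequence, convergence of the multipliers, and acceptance of the unit step. The last point takes a long expansion of the objectives and constraints along the corrected step. Its conclusion and all the other proofs are referred to [3]. The rate itself is of the type established by Powell [8] for SQP with unit steps.

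The proof below examines the full step before asking whether it is accepted. We measure the error at a feasible point by

$$\rho=\text{residual of the active equations}+(\text{distance to the solution})^2,$$

a quantity of the same order as the optimality gap. The full step reduces $\rho$ to $o(\rho)$, so it closes almost the whole gap. The line search asks for at most a fraction $2\alpha+o(1)<1$ of the gap, so the step is accepted. The same estimates give convergence of the whole sequence and its rate. Only Taylor's formula, linear algebra, and the sufficiency of the Kuhn-Tucker conditions for convex programs are used.

Several ingredients have precedents. Identifying the active sets through a nonsingular Kuhn-Tucker system is classical [9], and the splitting of the error into tangential and normal parts underlies [8]. Error measures that are linear in the normal part and quadratic in the tangential part appear in Byrd and Nocedal [10] and in Bai and Mei [11]. Deducing acceptance of the unit step from the quality of the full step goes back to Dennis and Moré [12]; see also Bonnans [13] and Facchinei [14]. Our contribution is to combine these ideas so that one error measure carries the entire proof.

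One hypothesis needs care. In [2], the active objective gradients and the active constraint gradients are assumed independent as two separate families. This does not make the multipliers unique, although lemma 3 of [2] treats them as unique. If strict complementarity is required of only *some* multiplier pair, the theorem is false (example 6 below). We require it of *every* pair, which forces uniqueness. With this reading we prove the theorem for the full range of the algorithm's parameters, and under weaker assumptions on smoothness and on the Hessian estimates.

Section 2 recalls the algorithm. Section 3 contains the proof and the example, and section 4 gives concluding remarks.

## 2. The Algorithm.

As in [2], let

$$f(x,d)=\max_i\{f_i(x)+\langle\nabla f_i(x),d\rangle\},\qquad L(x,\lambda,\mu)=\sum_i\lambda_if_i(x)+\sum_j\mu_jg_j(x).$$

At iteration $k$, for $\varepsilon\ge0$, consider the strictly convex program

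$$QP(\varepsilon)\qquad \min_d\ \tfrac12d^TH_kd+f(x_k,d)\quad\text{s.t.}\quad g_j(x_k)+\langle\nabla g_j(x_k),d\rangle\le-\varepsilon,\quad j=1,\dots,m.$$

**Algorithm A** (Panier and Tits [2]).

*Parameters.* $\alpha\in(0,\frac12)$, $\beta\in(0,1)$, $\nu>2$, $\kappa>2$, $\tau\in(2,3)$.

*Data.* $x_0\in X$ and a symmetric positive definite matrix $H_0$. For $k=0,1,\dots$, perform the following steps.

*Step 1. Directions.*

i) Let $d_k^0$ solve $QP(0)$. Stop if $d_k^0=0$.

ii) Let $d_k$ solve $QP(|d_k^0|^\nu)$, and put $\theta_k=f(x_k,d_k)-f(x_k)$. Switch to (iv) if this program is infeasible or if

$$-\theta_k\ge\max\{|d_k^0|^\kappa,|d_k|^\kappa\}\tag{1}$$

fails.

iii) Let $I_k$ index the terms attaining the maximum in $f(x_k,d_k)$, and let $J_k$ index the constraints of $QP(|d^0_k|^\nu)$ active at $d_k$. Let $\tilde d_k$ be the vector $p$ of least norm such that

$$\begin{aligned}&f_i(x_k+d_k)+\langle\nabla f_i(x_k),p\rangle\ \text{ is the same for all } i\in I_k,\\ &g_j(x_k+d_k)+\langle\nabla g_j(x_k),p\rangle=-|d_k^0|^\tau\ \text{ for all } j\in J_k.\end{aligned}$$

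Use $\tilde d_k=0$ instead if there is no such vector or if its norm exceeds $|d_k|$. Skip (iv).

iv) Take $d_k$ and $\theta_k$ from a first order method of feasible directions, with $\tilde d_k=0$.

*Step 2. Line search.* Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ for which

$$x_k+td_k+t^2\tilde d_k\in X,\qquad f(x_k+td_k+t^2\tilde d_k)\le f(x_k)+\alpha t\theta_k.\tag{2}$$

*Step 3. Updates.* Put $x_{k+1}=x_k+t_kd_k+t_k^2\tilde d_k$. Obtain a positive definite $H_{k+1}$ by Powell's damped BFGS update [15], applied to $L$ with the multipliers found in (ii). □

The proof uses no property of the direction in (iv). The update formula enters only through positive definiteness and assumption (A3) below.

## 3. Convergence analysis.

Suppose that the $f_i$ and $g_j$ are twice continuously differentiable and that algorithm A generates an infinite sequence with an accumulation point $x^*$. Then $x^*\in X$. Put

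$$I=\{i:f_i(x^*)=f(x^*)\},\qquad J=\{j:g_j(x^*)=0\},$$

and number the objectives so that $1\in I$. Collect the active equations in the map

$$c=\big((f_i-f_1)_{i\in I\setminus\{1\}},\ (g_j)_{j\in J}\big).$$

Let $C(x)$ be its Jacobian, let $C=C(x^*)$, and let $P$ be the orthogonal projection onto $S=\ker C$. This is the subspace $S^*$ of [2].

A *multiplier pair* is a pair $(\lambda,\mu)\ge0$, supported on $I$ and $J$, with $\sum_i\lambda_i=1$ and $\nabla_xL(x^*,\lambda,\mu)=0$. It is *strictly complementary* if it is positive on $I$ and $J$. We assume the following.

**(A1)** A multiplier pair $(\lambda^*,\mu^*)$ exists, and every multiplier pair is strictly complementary.

**(A2)** $W=\nabla_{xx}L(x^*,\lambda^*,\mu^*)$ is positive definite on $S$.

**(A3)** $\{H_k\}$ is bounded and $P(H_k-W)P\to0$.

With strict complementarity read as in (A1), the hypotheses of theorem 7 of [2] imply all of these. That theorem also assumes three continuous derivatives, convergence of $\{H_k\}$, and independence conditions throughout $X$, none of which we need.

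Define

$$\phi(x)=L(x,\lambda^*,\mu^*)-f(x^*).$$

At $x^*$, this function and its gradient vanish and its Hessian is $W$. For a vector $w$ indexed like $c$, let $(\lambda(w),\mu(w))$ be obtained by adding $w$ to the corresponding components of $(\lambda^*,\mu^*)$ and adjusting $\lambda_1$ to keep $\sum_i\lambda_i=1$. Then

$$\nabla_xL(x,\lambda(w),\mu(w))=\nabla\phi(x)+C(x)^Tw.\tag{3}$$

It follows that *$C$ has full row rank*. Otherwise $C^Tw=0$ for some $w$ with a negative component. Increasing $s$ from $0$ until a positive component of $(\lambda(sw),\mu(sw))$ first vanishes would give a multiplier pair violating (A1). By (3), the multiplier pair is therefore unique. Conversely, one strictly complementary pair together with full row rank of $C$ gives (A1), so (A1) is the usual nondegeneracy condition.

For a point $x$, write

$$e=x-x^*,\qquad \Delta=\Delta(x)=f(x)-f(x^*),\qquad \rho=\rho(x)=|c(x)|+|e|^2.$$

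The first lemma does not involve the algorithm.

**Lemma 1.**

*As $x\to x^*$ in $X$,*

$$\rho=O(|e|),\qquad e=Pe+O(\rho),\qquad -o(\rho)\le\phi(x)\le\Delta.$$

*Moreover, $\Delta=O(\rho)$ and $\rho=O(\Delta)$.*

**Proof.**

From $c(x)=Ce+O(|e|^2)$ we get $\rho=O(|e|)$ and $Ce=O(\rho)$. Since $C$ is injective on $S^\perp$, it follows that $e-Pe=O(\rho)$. Replacing $e$ by $Pe$ in a fixed quadratic form therefore changes its value by $O(\rho|e|)=o(\rho)$. By (A2), for some $\gamma>0$,

$$\phi(x)=\tfrac12e^TWe+o(|e|^2)\ge\gamma|e|^2-o(\rho).\tag{4}$$

Next,

$$\Delta-\phi(x)=\sum_{i\in I}\lambda_i^*\big(f(x)-f_i(x)\big)+\sum_{j\in J}\mu_j^*|g_j(x)|.$$

The weights are positive, $f=\max_{i\in I}f_i$ near $x^*$, and $|f_i-f_1|\le(f-f_i)+(f-f_1)$. So the right side lies between two positive constant multiples of $|c(x)|$. Together with (4), this gives the remaining claims. □

In lemmas 2 to 4, we fix an *arbitrary* subsequence along which $x_k\to x^*$, and drop the index $k$ from $x_k$, $H_k$, $\theta_k$ and the directions. The symbols $O$ and $o$ refer to this subsequence, and each assertion holds for all but finitely many of its terms. Let $b$ be the vector, indexed like $c$, whose entries are $0$ for objectives and $1$ for constraints.

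**Lemma 2.**

*The program in step 1(ii) is solvable, $I_k=I$, $J_k=J$, and*

$$d^0=O(|e|),\qquad d=d^0+O(|d^0|^\nu),\qquad e+d=O(\rho)+o(|e|).\tag{5}$$

**Proof.**

Consider the linear system

$$Hd+C(x)^Tw=-\nabla\phi(x),\qquad C(x)d=-c(x)-\varepsilon b.\tag{6}$$

Its matrices form a bounded sequence. By (A3), each accumulation point has the form $\begin{pmatrix}\bar H&C^T\\ C&0\end{pmatrix}$ with $P\bar HP=PWP$. A null vector $(p,w)$ of such a matrix satisfies $p\in S$ and $p^TWp=p^T\bar Hp=0$. Hence $p=0$, and then $w=0$. The matrices of (6) thus have bounded inverses, and the solution $(d,w)$ is $O(|e|+\varepsilon)$.

Let $\varepsilon\to0$ along the subsequence. By the second equation in (6), the linearized objectives in $I$ are equal at $d$, and the constraints in $J$ are active. By continuity, the other linearized objectives are smaller, the other constraints are slack, and $(\lambda(w),\mu(w))$ is positive on $I$ and $J$. By (3), the first equation in (6) completes the Kuhn-Tucker conditions of $QP(\varepsilon)$. So $d$ is the unique solution of that program, with active sets $I$ and $J$.

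Taking $\varepsilon=0$ gives $d^0=O(|e|)$. We may then take $\varepsilon=|d^0|^\nu=o(|e|^2)$. Subtracting the two systems gives $d-d^0=O(|d^0|^\nu)$.

For the last estimate, the second equation in (6) gives $Cd=O(\rho)$. Hence $d=Pd+O(\rho)$, just as $e=Pe+O(\rho)$. Multiply the first equation by $P$. Since $PC^T=0$, we have $PC(x)^Tw=O(|e|^2)$, and so $PHd+PWe=o(|e|)$. By (A3),

$$PWP(e+d)=O(\rho)+o(|e|).$$

By (A2), $P(e+d)$ obeys the same bound, and therefore so does $e+d$. □

Since the algorithm does not stop, $d^0\ne0$. Thus $e\neq0$ and $\Delta>0$, and (5) gives $|d|/|d^0|\to1$. We now examine the full step, without yet knowing that the algorithm takes it.

**Lemma 3.**

*The equations in step 1(iii) have a least norm solution $\tilde d$, and $|\tilde d|\le|d|$. The point $x^+=x+d+\tilde d$ is feasible, and*

$$c(x^+)=o(|e|^2),\qquad x^+-x^*=O(\rho)+o(|e|).\tag{7}$$

*Consequently $\rho(x^+)=o(\rho)$.*

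**Proof.**

By lemma 2, the equations read

$$C(x)\tilde d=-c(x+d)-|d^0|^\tau b.$$

By (6), $c(x+d)=-|d^0|^\nu b+O(|d|^2)$, so the right side is $O(|d^0|^2)$. Since $C(x)$ tends to a matrix of full row rank, $\tilde d$ exists and is $O(|d^0|^2)$. In particular $|\tilde d|\le|d|$. As $C(\cdot)$ is Lipschitz near $x^*$,

$$c(x^+)=c(x+d)+C(x)\tilde d+O(|d||\tilde d|)=-|d^0|^\tau b+O(|d^0|^3).$$

Because $\tau<3$, this gives $g_j(x^+)<0$ for $j\in J$. The other constraints hold by continuity. Because $\tau>2$, it also gives the first estimate in (7). The second follows from (5) and $\tilde d=O(|e|^2)$. Finally, $\rho(x^+)=O(\rho^2)+o(|e|^2)=o(\rho)$. □

Both tests in the algorithm can now be settled by comparing $\theta$ with the gap $\Delta$.

**Lemma 4.**

*Test (1) is passed and $t_k=1$, so that $x_{k+1}=x^+$. Moreover, $\Delta(x^+)=o(\Delta)$.*

**Proof.**

At $d$, the linearized objectives in $I$ equal $f(x,d)$ and the linearized constraints in $J$ equal $-|d^0|^\nu=o(\rho)$. Summing these relations with weights $\lambda^*$ and $\mu^*$ gives

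$$f(x,d)-f(x^*)=\phi(x)+\langle\nabla\phi(x),d\rangle+o(\rho).$$

Now $\nabla\phi(x)=We+o(|e|)$, and $d=-e+O(\rho)+o(|e|)$ by (5). Hence

$$\langle\nabla\phi(x),d\rangle=-e^TWe+o(\rho)=-2\phi(x)+o(\rho),$$

and so $-\theta=\Delta+\phi(x)+o(\rho)$. By lemma 1,

$$(1-o(1))\,\Delta\ \le\ -\theta\ \le\ (2+o(1))\,\Delta.\tag{8}$$

The lower bound gives (1), since $|d^0|^\kappa$ and $|d|^\kappa$ are $o(|e|^2)$, hence $o(\Delta)$. By lemmas 1 and 3, $\Delta(x^+)=O(\rho(x^+))=o(\Delta)$. As $2\alpha<1$, the upper bound in (8) gives

$$f(x)-f(x^+)=(1-o(1))\,\Delta\ge-\alpha\theta.$$

Since $x^+\in X$, (2) holds with $t=1$. □

**Theorem 5.**

*Let the $f_i$ and $g_j$ be twice continuously differentiable. Suppose that algorithm A generates an infinite sequence with an accumulation point $x^*$ for which (A1)–(A3) hold. Then $x_k\to x^*$. For all large $k$, step 1(iv) is not used and $t_k=1$. Furthermore,*

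$$\lim_{k\to\infty}\frac{|x_{k+2}-x^*|}{|x_k-x^*|}=0\qquad\text{and}\qquad\lim_{k\to\infty}\frac{f(x_{k+1})-f(x^*)}{f(x_k)-f(x^*)}=0.$$

**Proof.**

Write $e_k=x_k-x^*$ and $\rho_k=\rho(x_k)$. There exist $K$ and $\delta>0$ such that

$$k\ge K\ \text{ and }\ \rho_k\le\delta\quad\Longrightarrow\quad\rho_{k+1}\le\tfrac12\rho_k.$$

Otherwise, some subsequence would satisfy $\rho_k\to0$ and $\rho_{k+1}>\frac12\rho_k$, contrary to lemmas 3 and 4. Since $x^*$ is an accumulation point, the premise holds for some $k$, and then for all later $k$ by induction. Hence $\rho_k\to0$ and $x_k\to x^*$.

The lemmas now apply to the whole sequence, and lemma 4 gives every remaining claim except the first limit. By (7) and $\rho_k=O(|e_k|)$, we have $e_{k+1}=O(|e_k|)$ and $\rho_{k+1}=O(|e_k|^2)$. Applying (7) once more,

$$e_{k+2}=O(\rho_{k+1})+o(|e_{k+1}|)=o(|e_k|).\qquad\square$$

The following example plays no part in the proof. It shows that "every" cannot be replaced by "some" in (A1), even under all the other hypotheses printed in [2].

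**Example 6.**

For $x=(u,v)\in\mathbb R^2$, let

$$f_1=2u+v+\tfrac12|x|^2,\qquad f_2=-v+\tfrac12|x|^2,\qquad g_1=-u,\qquad g_2=u^2-v.$$

The two constraint gradients are independent everywhere. At $x^*=0$, the two objective gradients are independent. Elsewhere in $X$ only $f_1$ is active, and its gradient is nonzero. The multiplier pairs at $x^*$ are

$$\lambda=(s,1-s),\qquad \mu=(2s,2s-1),\qquad \tfrac12\le s\le1,$$

and they are strictly complementary for $\frac12<s<1$. Since $S=\{0\}$, the conditions on projected Hessians hold trivially.

Take $\beta=\frac12$ and $\nu=\tau=\frac52$. Suppose that $H_k$ is the identity and that $x=x_k\ne0$ is small and lies in the cone $v\le u\le2v$.

The objective of $QP(\varepsilon)$ is then $f(x+d)$. For small $\varepsilon\ge0$, its minimizer under the first constraint alone is given by $x+d=z$, where $z=(\varepsilon,-\varepsilon)$. The multipliers are $\lambda=(\frac{1+\varepsilon}2,\frac{1-\varepsilon}2)$ and $\mu_1=1+2\varepsilon$. At this point, the linearization of $g_2$ equals $(1+2u)\varepsilon-u^2$, which is less than $-\varepsilon$ both for $\varepsilon=0$ and for $\varepsilon=|x|^{5/2}$. Therefore $d^0=-x$ and, with $\varepsilon=|x|^{5/2}$,

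$$d=z-x,\qquad I_k=\{1,2\},\qquad J_k=\{1\},\qquad \theta=-(2u+v)+O(|x|^2).$$

Test (1) is passed. Also $\tilde d=0$, because $f_1(z)=f_2(z)$ and $g_1(z)=-|d^0|^\tau$. The unit step is rejected, since $g_2(z)=\varepsilon^2+\varepsilon>0$. The half step is feasible and changes $f$ by $\frac12\theta+O(|x|^2)$, so it is accepted:

$$x_{k+1}=\tfrac12x_k+\tfrac12|x_k|^{5/2}(1,-1).\tag{9}$$

Since $\mu_2=0$, the Lagrangian used in the update has the identity as its Hessian. Thus $H_{k+1}$ is again the identity.

Start with $x_0=(a,a)$, where $a>0$ is small, and with $H_0$ the identity. Under (9), the sum $\sigma_k=u_k+v_k$ is halved at each step. The ratio $(u_k-v_k)/\sigma_k$ starts at $0$ and increases by at most $2\sigma_k^{3/2}$ at step $k$. Its total increase is $O(a^{3/2})$, so it stays in $[0,\frac13]$, which keeps the iterates in the cone. By induction, (9) holds for all $k$. Hence $x_k\to0$ and $\{H_k\}$ is constant, but

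$$\frac{|x_{k+2}-x^*|}{|x_k-x^*|}\to\frac14.\qquad\square$$

## 4. Conclusion.

Under (A1)–(A3), the local behavior of the Panier-Tits method follows from the estimates (7) for the full step and the comparison (8) between the predicted decrease and the optimality gap. These also show that the objective values converge superlinearly in one step.

The global convergence theorem of [2] is neither used nor reproved here. As in [2], asymptotic exactness of the projected BFGS matrices is an assumption. Any other positive definite estimates satisfying (A3) would serve equally well.
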